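# When karma beats prices: a narrow fast lane can remove almost all queuing at a mildly overloaded bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

In the CARMA scheme of Elokda et al., commuters bid non-tradable karma for a fast lane holding a share $\theta$ of a bottleneck's capacity, while the slow lane stays free. Vickrey's toll on such a lane removes the share $\theta$ of the queue. We show that karma can remove almost all of it when desired arrival times are spread so that demand only slightly exceeds capacity. It suffices to redistribute karma at times when the slow lane has almost no queue, a rule that needs no preference data.

We use the arrival-time bottleneck model, with linear schedule penalties and a fixed desired arrival time for each commuter. Our guarantees cover every stationary Nash equilibrium in the limit of patient commuters, finely divided karma, a high cap on balances and a small queue tolerance. If a fraction $\varepsilon$ of demand is in excess of capacity, the mean queuing cost is $O(\varepsilon/\theta)$ for arbitrary dynamic value-of-time processes, with an optimal leading constant.

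Suppose further that commuters differ only in their desired arrival times, and that these all lie in one overloaded interval. As the overload and the time step vanish, the ratio of total cost to the first best tends to $1/\theta$. No self-financing scheme with a free slow lane achieves a smaller limit, even with money and full information. For every self-financing schedule of tolls and rewards with a free slow lane, including tradable credits, the ratio tends to infinity.

## 1. Introduction

Road authorities can often control one lane of a highway, but rarely all of them. In Vickrey's bottleneck model [2], his toll applied to a share $\theta$ of the capacity removes the queue on that lane and leaves the rest unchanged. What remains can be very wasteful. If demand exceeds capacity by one percent throughout the rush, shifting one percent of the trips would clear the road. Yet the equilibrium queue is as long as if everybody wanted to arrive at the same instant [2, 3].

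Elokda et al. [1] proposed CARMA, which allocates the fast lane through bids in a non-tradable credit called karma. They proved fairness properties for a common desired arrival time, and found numerically that CARMA matches the fast-lane toll. A hand-tuned variant, CARMA+, did better by giving more karma to early and late trips. They left the optimal redistribution open, and expected it to require information on desired arrival times.

Their experiment raises a more basic question. Toll revenue can also be spent on rewards for early and late trips. Is karma only a fair way to imitate such prices, or can it achieve something that prices cannot?

We show that it can. Our scheme, CARMA-Q, redistributes karma only at nearly queue-free times. With spread desired arrival times, few commuters need to leave the peak, so little karma is earned by those who want the fast lane. One shifted trip then buys many fast-lane trips. A long queue cannot persist, because anyone in it would prefer to shift occasionally and skip it on many other days.

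The paper makes four contributions.

- We show that stationary Nash equilibria (SNE) of CARMA-Q exist. In the patient limit, all of them approach equilibria of a static market (Propositions 1 and 2). The guarantees below concern this limit.
- We bound the queue by a multiple of the excess demand. The bound allows heterogeneous fixed desired arrival times, linear schedule penalties and value-of-time (VOT) processes (Proposition 3). For common penalties and constant VOT, we give a sharper bound for each commuter (Proposition 4).
- For commuters who differ only in desired arrival time, we prove lower bounds for self-financing schemes with a free slow lane. One covers all such schemes. A much stronger one covers prices in a single overloaded rush (Propositions 5 and 6).
- For these commuters and a single rush of vanishing overload, we conclude that CARMA-Q is asymptotically optimal, while prices are worse by an unbounded factor (Theorem 7). In this regime, privacy costs no efficiency to first order.

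Section 2 discusses earlier work and Section 3 sets up the game. Section 4 states the efficiency guarantees, Section 5 compares them with monetary schemes, and Section 6 concludes. Proofs are in the appendix.

## 2. Related work

Distributed desired arrival times go back to Vickrey [2] and Hendrickson and Kocur [3]. We use the arrival-time formulation, in which waiting clears each time slot [4]. Pricing next to an unpriced alternative is studied by Braid [5] and Hall [6], and monetary rewards by Rouwendal et al. [7]. Tradable credits [8] can also combine peak charges with off-peak rewards [9]. Recent efficiency guarantees concern priority fees in static networks [10] and tolled reservations at a fully controlled bottleneck [11].

Other proposals use access to the road as the instrument. They include rotating toll exemptions [12], reserved capacity [13], credits for regular-lane users [14] and non-tradable express-lane budgets [15]. The principle that transfers in kind can target recipients better than cash appears in Nichols and Zeckhauser [16].

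Karma economies are developed in [17], and artificial prices and rewards for routing in [18]. The auction, dynamic VOT, time-dependent redistribution and cap on balances used here all come from [1]. Our static market is a variant of the pseudo-market of Hylland and Zeckhauser [19]. The idea that patient agents face only an average budget constraint is well established [20–23], and Proposition 2 adapts it to our game.

That literature mainly shows that an artificial currency can reproduce an outcome available with money. To our knowledge, the overload bounds and the unbounded separation from prices are new.

## 3. CARMA-Q: redistributing karma at queue-free times

### 3.1 Notation

A unit mass represents $N$ commuters who cross a bottleneck of capacity $s$ each day. Arrival slots form a finite set $\mathcal T$ of consecutive multiples of $\Delta$. Each slot serves the mass $S=s\Delta/N\le1$, of which the fast lane has the share $\theta\in(0,1)$.

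The penalties for queuing, early arrival and late arrival are $\alpha,\beta,\gamma$, with $0<\beta<\alpha<\gamma$. Put
$$h(x)=\beta(-x)^++\gamma x^+,\qquad c^*=\frac{\beta\gamma}{\beta+\gamma}\frac Ns,\qquad \hat c=(1+S)c^*.$$

There are finitely many types $\tau$, with masses $g_\tau>0$. Each type has:

- a fixed desired slot $t^*_\tau$;
- a schedule cost $h_\tau$ of the same form as $h$, with penalties $\beta_\tau\in(0,\beta]$ and $\gamma_\tau\in(0,\gamma]$;
- a VOT $u>0$ that follows a finite irreducible Markov chain, independently across commuters, with stationary law $\mathbb P_\tau$ and mean $\bar u_\tau$.

The functions $h$ and $h_\tau$ are subadditive. We assume that $\mathcal T$ contains every multiple of $\Delta$ within $N/s$ of a desired slot. In particular, $S|\mathcal T|>1$.

Let $W[t]\ge0$ be $\alpha$ times the slow-lane waiting time for arrival in slot $t$. A trip in lane $o$ costs $uD_\tau[t,o]$, where
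$$D_\tau[t,\text{fast}]=h_\tau(t-t^*_\tau),\qquad D_\tau[t,\text{slow}]=h_\tau(t-t^*_\tau)+W[t].$$
The lane loads satisfy
$$n[t,\text{fast}]\le\theta S,\qquad n[t,\text{slow}]\le(1-\theta)S,\qquad W[t]>0\Rightarrow n[t,\text{slow}]=(1-\theta)S. \tag{1}$$
A slot is *saturated* if both lanes are full.

### 3.2 How the scheme operates

A commuter holding $k\in\{0,\dots,K\}$ karma chooses a slot $t$ and a bid $b\in\{0,\dots,k\}$. Given a real threshold $b^*[t]\ge0$, she enters the fast lane with probability $\min\{1,(b+1-b^*[t])^+\}$. Higher bids thus have priority, and the fractional part of the threshold breaks ties. The threshold clears the lane:
$$b^*[t]>0\Rightarrow n[t,\text{fast}]=\theta S. \tag{2}$$
Winners pay their bids. The others use the slow lane and pay nothing.

Everyone arriving in slot $t$ then receives
$$R[t]=y\,\bigl(1-W[t]/\eta\bigr)^+ \tag{3}$$
karma, rounded at random to an adjacent integer without changing the mean. Balances are truncated at $K$. The parameter $y>0$ sets how finely karma is divided, and $\eta>0$ is a small queue tolerance. The rule depends only on the observed wait.

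**Remark (Relation to CARMA).** Trips in [1] are indexed by departure time, whereas ours are indexed by arrival time. We also fix $y$ instead of the average balance. In a stationary state, the karma credited after truncation equals the karma paid, so (3) is still a redistribution.

### 3.3 Existence of equilibrium

Given $(b^*,W)$, each commuter faces a finite Markov decision process with state $[u,k]$ and discount factor $\delta\in(0,1)$.

**Definition 1 (SNE).** An SNE consists of policies $\pi_\tau$, state distributions $d_\tau$ and vectors $b^*,W$. Each $\pi_\tau$ minimizes expected discounted cost from every state, each $d_\tau$ is stationary under $\pi_\tau$, and the resulting loads satisfy (1) and (2).

**Proposition 1.** *An SNE exists for every population and all $\delta\in(0,1)$, $y,\eta>0$ and $K\in\mathbb N$.*

See Appendix A.1 for the proof.

### 3.4 The patient limit

A *plan* for type $\tau$ is a probability distribution $x_\tau[u,t,o]$ with VOT marginal $\mathbb P_\tau$. An SNE induces a plan for each type. Measuring karma in units of $y$ gives a fast-lane price $p=b^*/y$ and a redistribution $r=R/y$. The net prices are
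$$\chi[t,\text{fast}]=p[t]-r[t],\qquad \chi[t,\text{slow}]=-r[t].$$
A plan is *affordable* if its expected net price is at most zero.

**Definition 2 (Market equilibrium).** A tuple $(x,W,p,r)$ with $W,p\ge0$ and $0\le r\le1$ is a market equilibrium if:

- **(M1)** each $x_\tau$ minimizes the expectation of $uD_\tau$ among affordable plans;
- **(M2)** the loads satisfy (1);
- **(M3)** $W[t]>0$ implies $r[t]=0$, and $r[t]<1$ implies that $t$ is saturated.

**Proposition 2.** *Fix the population and the slots. For every $\xi>0$ there is $L_0$ with the following property. If*
$$\min\{(1-\delta)^{-1},\ y,\ K/y,\ \eta^{-1}\}\ge L_0,$$
*then the tuple $(x,W,b^*/y,R/y)$ of every SNE is within $\xi$ of a market equilibrium.*

See Appendix A.2 for the proof. Market equilibria therefore exist, and bounds on their costs hold for all SNE in this regime up to an arbitrarily small error. The parameters need only be large enough, and no finer tuning is required.

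## 4. Efficiency properties of CARMA-Q

### 4.1 Performance measures

We use the mean queuing cost and the normalized travel costs of [1]:
$$Q=(1-\theta)S\sum_tW[t],\qquad C_\tau=\frac1{\bar u_\tau}\sum_{u,t,o}x_\tau[u,t,o]\,uD_\tau[t,o],\qquad C=\sum_\tau g_\tau C_\tau.$$
Let $\rho[t]$ be the mass of commuters whose desired slot is $t$. The *local overload* and the *excess demand* are
$$e[t]=(\rho[t]/S-1)^+,\qquad \varepsilon=\sum_t(\rho[t]-S)^+.$$

### 4.2 Queuing under general heterogeneity

**Proposition 3.** *For every population of Section 3.1, every market equilibrium satisfies*
$$Q\le(1-\theta)\min\Big\{\frac{\varepsilon}{\theta+\varepsilon},\frac{1+S}2\Big\}\hat c,\qquad C\le\Big(\frac{\varepsilon}{\theta+\varepsilon}+\varepsilon\Big)\hat c,$$
*and $C_\tau\le\sqrt{2\varepsilon/\theta}\;\hat c$ for every type.*

See Appendix A.4 for the proof. Its main step is an accounting identity. Only commuters whose desired slot has a queue use the queued slots, and they fill them. At most a mass $\varepsilon$ of these commuters is therefore earning karma elsewhere. This income must pay for the whole fast lane during the queued period, so the average price is low. A low price in turn forces a short queue.

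For any fixed $\theta>0$, the cost of every type thus vanishes relative to $c^*$ as $\varepsilon\to0$.

### 4.3 A guarantee for each commuter under constant VOT

**Assumption 1.** All types have $h_\tau=h$ and constant VOT $u=1$.

Scaling a type's VOT does not affect (M1). The next result therefore also allows constant VOTs that differ across income classes. Define the cost of leaving the saturated period from slot $t$ as
$$H[t]=\min\{h(t'-t):t'\text{ is unsaturated}\}.$$

**Proposition 4.** *Let Assumption 1 hold, and let $e>0$ satisfy $e[t]\le e$ for all $t$. Every market equilibrium satisfies $C_\tau\le W[t^*_\tau]$ and*
$$W[t]\le\frac e{\theta+e}H[t],\qquad Q\le\frac{(1-\theta)e}{\theta+e}(1+S)^2\frac{c^*}2. \tag{4}$$
*With $\omega=e\hat c/\theta$, it also satisfies*
$$W[t]\le\frac{H[t]}\theta\max_{z\in\mathcal T}\ e[z]\exp\Big(-\frac{h(t-z)}\omega\Big). \tag{5}$$

See Appendix A.5 for the proof, which is a maximum principle. Inequality (5) says that the queue at any time is controlled by the overload close to that time.

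## 5. Comparison with monetary schemes

Assumption 1 holds throughout this section, so money and delay have the same exchange rate for everyone. Payments are transfers and are not counted in $C$. The first best, $\mathrm{OPT}$, is the least mean schedule cost of an assignment with mass at most $S$ in each slot.

### 5.1 A free slow lane limits every scheme

**Definition 3.** A scheme is *voluntary and self-financing* if its daily loads satisfy (1) and, on long-term average:

1. the total money paid by commuters is nonnegative;
2. each commuter's travel cost plus payment is at most $W[t^*_\tau]$.

The second condition says that nobody gains by ignoring the scheme and using the slow lane. The operator may know all types and may use personal prices, lotteries and travel histories.

**Proposition 5.** *Under Assumption 1, if $e[t]\le e$ for all $t$, every voluntary self-financing scheme satisfies*
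$$Q\ge\frac{1-\theta}{\theta+e}\,\mathrm{OPT},\qquad C\ge\frac{1+e}{\theta+e}\,\mathrm{OPT}.$$

See Appendix A.6 for the proof.

### 5.2 Prices leave a fixed share of the queue

**Definition 4.** A *price scheme* posts a payment $m[t,o]\in\mathbb R$ for each slot and lane, the same for everyone, with $m[t,\text{slow}]\le0$. Each commuter minimizes travel cost plus payment, the loads satisfy (1), and total revenue is nonnegative.

Negative payments are rewards. A competitive tradable credit scheme that does not charge the slow lane is a price scheme. Its payments are the credit charges times the market price, and its revenue is the value of the initial credit allocation.

**Assumption 2 (Single rush).** We have $\rho[t]>S$ on one block of consecutive slots and $\rho[t]=0$ elsewhere.

For such demand in continuous time, the mean queuing cost without intervention is $c^*/2$, however small the overload [2, 3]. Vickrey's toll on the fast lane leaves $(1-\theta)c^*/2$.

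**Proposition 6.** *Under Assumptions 1 and 2, if $6\gamma\Delta<c^*$, every price scheme satisfies*
$$Q\ge\frac{1-\sqrt\theta}{1+\sqrt\theta}\Big(1-\sqrt{6\gamma\Delta/c^*}\Big)^2\frac{c^*}2.$$

See Appendix A.7 for the proof. Even a small overload requires a flow of trips from the middle of the rush to its ends. To sustain that flow, waiting cost plus payment must fall at the full schedule-penalty rate along the way. Removing the queue on the shoulders then requires rewarding everyone there, including those who would have been there anyway. Fast-lane revenue can finance only part of this.

Karma works differently because it is worth only the delay that its holder can avoid with it. Its value therefore differs among commuters, even when they have the same VOT.

### 5.3 CARMA-Q is asymptotically optimal but prices are not

**Theorem 7.** *Fix $s$, $\theta$, the penalties, an interval $I=[t_1,t_2]$ with $t_1<t_2$, and a continuous function $f:I\to(0,1]$. Consider populations satisfying Assumption 1 in which $s\Delta(1+ef(t))$ commuters desire each slot $t\in I$ and nobody desires another slot. As $e\to0$ and $\Delta\to0$, the following hold uniformly over equilibria and schemes.*

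1. *Every market equilibrium of CARMA-Q has $Q=O(e)$ and $C/\mathrm{OPT}\to1/\theta$.*
2. *Every voluntary self-financing scheme has $C/\mathrm{OPT}\ge1/\theta-o(1)$.*
3. *Every price scheme has $C/\mathrm{OPT}=\Omega(1/e)$.*

See Appendix A.8 for the proof. It also shows that no voluntary self-financing scheme can improve the leading term $(1-\theta)\varepsilon c^*/\theta$ of Proposition 3 for all populations.

### 5.4 Vickrey's uniform demand

Take $f\equiv1$, so that $\varepsilon=e/(1+e)$. Table 1 evaluates the bounds as $\Delta\to0$, using the lane share $\theta=0.2$ of [1].

**Table 1.** Queue remaining, as a share of the queue without intervention. Penalties are common to all types.

| Scheme | Share remaining | $e=2\%$ | $e=5\%$ | $e=10\%$ |
|---|---|---|---|---|
| Vickrey's toll on the fast lane | $1-\theta$ | 80% | 80% | 80% |
| Any price scheme, VOT $=1$ | $\ge\frac{1-\sqrt\theta}{1+\sqrt\theta}$ | 38.2% | 38.2% | 38.2% |
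| CARMA-Q, any VOT processes | $\le\frac{2(1-\theta)\varepsilon}{\theta+\varepsilon}$ | 14.3% | 30.8% | 50.0% |
| CARMA-Q, constant VOT | $\le\frac{(1-\theta)e}{\theta+e}$ | 7.3% | 16.0% | 26.7% |
| Any voluntary self-financing scheme, VOT $=1$ | $\ge\frac{(1-\theta)\varepsilon}{\theta+e}$ | 7.1% | 15.2% | 24.2% |

The last two rows differ by the factor $1+e$. With constant VOT, each commuter's cost is moreover at most $(1+\gamma/\beta)\,e/(\theta+e)$ times her cost without intervention (Appendix A.8). For $e<\theta\beta/\gamma$, this is a strong Pareto improvement.

## 6. Conclusions

Non-tradable credits are usually justified by fairness, with prices as the efficiency benchmark. When part of the road must stay free, that ranking can be reversed. For patient commuters with identical constant VOT at a mildly overloaded bottleneck, a karma rule based only on the observed queue matches a fully informed operator to first order. Every self-financing price schedule falls short by an unbounded factor. The karma queue remains proportional to excess demand, at most, under dynamic VOT and heterogeneous linear penalties.

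The results have several limits. Proposition 2 gives no rate, and the required patience depends on the population. The proofs use linear schedule costs and desired arrival times that do not change from day to day. Proposition 6 does not cover heterogeneous VOT, or rewards rationed by lottery or identity, although Proposition 5 covers the latter. We also do not prove a Pareto improvement for general populations. Extending Proposition 4 to dynamic VOT is a natural next step.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Restrict $b^*[t]$ to $[0,K+1]$ and $W[t]$ to $[0,\overline W]$. Map $(d,\pi,b^*,W)$ to the product of four sets:

- the stationary distributions under $(\pi,b^*,W)$;
- the optimal stationary policies given $(b^*,W)$;
- the thresholds $b'$ maximizing $\sum_tb'[t](n[t,\text{fast}]-\theta S)$;
- the waits $W'$ maximizing $\sum_tW'[t](n[t,\text{slow}]-(1-\theta)S)$.

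Costs, transitions and loads are continuous, and so are the optimal action values because $\delta<1$. The correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point.

An overloaded fast lane would have $b^*[t]=K+1$, at which nobody wins. An underloaded one has $b^*[t]=0$. This proves (2) and the fast-lane constraint. In particular, a slow lane is used only if the corresponding fast lane is full.

An underloaded slow lane has $W[t]=0$. Since $S|\mathcal T|>1$, there is such a slot $t_0$. Always bidding zero at $t_0$ has a discounted cost bounded independently of $\overline W$.

If some slow lane were overloaded, it would have $W[t]=\overline W$. Some action in use would lead to it with probability at least $(1-\theta)S$, and so cost at least $u_{\min}(1-\theta)S\overline W$. For large $\overline W$, this contradicts optimality. Hence (1) holds. ∎

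### A.2 Proof of Proposition 2

Take any sequence of SNE along which $\delta\to1$, $y\to\infty$, $K/y\to\infty$ and $\eta\to0$. It suffices to find a subsequence converging to a market equilibrium.

*Compactness.* Stationarity of balances implies that each type's expected payment is at most its expected receipt $R$ before truncation. Winners pay at least $b^*[t]-1$. By (2), $\theta S(b^*[t]-1)\le y$, so $b^*/y$ is bounded.

Starting from the stationary distribution, the equilibrium policy has expected cost $\bar u_\tau C_\tau$ on every day. By optimality,
$$\bar u_\tau C_\tau\le(1-\delta)\,\mathbb E\sum_{i\ge0}\delta^i\,\text{cost}_i \tag{A.1}$$
for every strategy started from that distribution, including history-dependent ones. Apply this to always bidding zero in a slot without a queue. It follows that all $C_\tau$ are bounded, and then (1) shows that $W$ is bounded. Pass to a subsequence with limit $(x,W,p,r)$.

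*Feasibility.* Condition (M2) passes to the limit. If $W[t]>0$, the wait eventually exceeds $\eta$, so $r[t]=0$. If $r[t]<1$, the wait is eventually positive. The slow lane is then full, so some bids lose, and (2) fills the fast lane. This proves (M3). Dividing the payment inequality by $y$ shows that $x_\tau$ is affordable.

*Optimality.* Let $x'$ be an affordable plan with expected cost $c'$, and fix $\sigma\in(0,1)$. Choose an unsaturated slot $t_0$, so that $r[t_0]=1$. Consider a strategy that repeats the following block of days.

1. For $\lceil\sigma L\rceil$ days, bid zero at $t_0$.
2. For $L$ days, draw $(t,o)$ from $x'$ conditionally on the current VOT. Bid $\lceil b^*[t]\rceil$ if $o$ is fast, and zero otherwise. If a bid is infeasible, bid zero at $t_0$ for the rest of the block.

The bid $\lceil b^*[t]\rceil$ wins surely. The zero bid costs no karma and gives at most the slow-lane delay.

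Let $X_1,\dots,X_L$ be the values of $-\chi$ at the draws in phase 2. They are bounded and have nonnegative mean. The VOT chain is stationary and irreducible, so the ergodic theorem gives
$$\max_{j\le L}\Big|\sum_{i\le j}(X_i-\mathbb EX_i)\Big|=o(L)\quad\text{almost surely}.$$
Fix $L$ so large that $\sigma L/2>\max_tp[t]+2$ and, with probability at least $1-\sigma$, every sum of consecutive $X_i$ is at least $-\sigma L/2$.

Along the subsequence, the actual karma increments before truncation, divided by $y$, converge uniformly to $1$ in phase 1 and to $X_i$ in phase 2. Eventually $K/y\ge\lceil\sigma L\rceil$, so phase 2 begins with at least $y(\sigma L-o(1))$ karma.

Any later balance in the block equals either this starting balance or $K$, plus a sum of consecutive increments. On the event above, it is at least $y(\sigma L/2-o(1))$. All bids are then feasible.

If $\overline D$ bounds daily costs, a block has expected cost at most $Lc'+3\sigma L\overline D+o(1)$. Its length is fixed while $\delta\to1$, so (A.1) yields $\bar u_\tau C_\tau\le c'+3\sigma\overline D$ in the limit. Letting $\sigma\to0$ proves (M1). ∎

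### A.3 Supporting lemmas

Fix a market equilibrium and put $B=\{t:W[t]>0\}$. By (M3), slots in $B$ are saturated and have $r=0$. Unsaturated slots have $r=1$ and $W=0$.

Linear programming duality in (M1) gives a multiplier $\mu_\tau\ge0$ such that every option used by type $\tau$ at VOT $u$ minimizes
$$uD_\tau[t,o]+\mu_\tau\chi[t,o]. \tag{A.2}$$

**Lemma 8.** *For each $t\in B$ there is $\nu$ with $0<\nu\le H[t]-W[t]$ such that, for all $t'\in\mathcal T$,*
$$W[t]\le h(t'-t)+W[t']-\nu r[t'], \tag{A.3}$$
$$W[t]\le h(t'-t)+\nu\,(p[t']-r[t']). \tag{A.4}$$
*In particular, $p[t]\ge W[t]/\nu\ge W[t]/(H[t]-W[t])$.*

*Proof.* Take $(\tau,u)$ using the slow lane at $t$, and let $\nu=\mu_\tau/u$. Compare this option in (A.2) with the two lanes at $t'$. Since
$$h_\tau(t'-t^*_\tau)\le h_\tau(t-t^*_\tau)+h(t'-t),$$
we obtain (A.3) and (A.4). Taking $t'=t$ in (A.4) gives $\nu p[t]\ge W[t]>0$. Taking an unsaturated $t'$ that attains $H[t]$ in (A.3) gives $\nu\le H[t]-W[t]$. ∎

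Inequality (A.3) also gives $W[t]-W[t-\Delta]\le\beta\Delta<\alpha\Delta$. Departure times thus increase with arrival times, as a first-in-first-out queue requires.

**Lemma 9.**

1. *Every type has $C_\tau\le W[t^*_\tau]$. If $t^*_\tau\notin B$, the type uses only the slot $t^*_\tau$.*
2. *If $A\subseteq B$ is used only by types whose desired slots lie in $A$, then $\theta S\sum_Ap[t]\le\sum_A(\rho[t]-S)$.*
3. *For $t\in B$, the maximal block of saturated slots containing $t$ has a neighbour in $\mathcal T$ on each side. Moreover, $H[t]\le\hat c$ and $S\sum_BH[t]\le(1+S)^2c^*/2$.*

*Proof.* (1) Always using the slow lane at $t^*_\tau$ is affordable. If its cost is zero, an optimal plan can use no other slot.

(2) The types with desired slots in $A$ fill $A$ and pay $\theta S\sum_Ap[t]$ there. Their remaining trips have mass $\sum_A(\rho[t]-S)$ and net prices at least $-1$. Sum their affordability constraints.

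(3) Let $z$ be the desired slot of a slow-lane user at $t$. Any slot $t'$ between $z$ and $t$, including $z$, offers her no greater schedule cost and no greater slow-lane net price. By (A.2), $W[t']\ge W[t]>0$. The block therefore contains $z$. It has $\ell\le1/S$ slots, so both neighbours lie within $N/s$ of $z$ and belong to $\mathcal T$.

On the block, $H$ equals the tent with slopes $\beta$ and $-\gamma$ that vanishes at these neighbours. The tent has height $(\ell+1)Sc^*\le\hat c$. By concavity, its sum over the block is at most $(\ell+1)^2Sc^*/2$. Finally, the block lengths $\ell_j\ge1$ satisfy
$$\sum_j(\ell_j+1)^2\le\Big(1+\sum_j\ell_j\Big)^2\le(1+1/S)^2.\qquad∎$$

We also use the following bound for $v\ge0$:
$$S\sum_{j\in\mathbb Z}\bigl(v-h(j\Delta)\bigr)^+\ge\frac{v^2}{2c^*}. \tag{A.5}$$
It holds because the summand is convex on each half-line, where the trapezoidal rule overestimates its integral.

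### A.4 Proof of Proposition 3

By Lemma 9(1), we may take $A=B$ in Lemma 9(2). Together with Lemma 8 and $H\le\hat c$ on $B$, this gives
$$S\sum_{t\in B}\frac{W[t]}{\hat c-W[t]}\le S\sum_{t\in B}p[t]\le\frac\varepsilon\theta. \tag{A.6}$$
Put $w=S\sum_BW[t]$. The function $v/(\hat c-v)$ is convex on $[0,\hat c)$ and vanishes at zero, and $S|B|\le1$. Jensen's inequality gives $w/(\hat c-w)\le\varepsilon/\theta$, that is, $w\le\varepsilon\hat c/(\theta+\varepsilon)$.

Since $W\le H$, Lemma 9(3) also gives $w\le(1+S)\hat c/2$. The bounds on $Q=(1-\theta)w$ follow. Next,
$$C\le\sum_t\rho[t]W[t]\le w+\varepsilon\hat c.$$

For the last claim, fix $t\in B$ and put $v=W[t]$. Since $v<H[t]$, every grid point $t'$ with $h(t'-t)<v$ lies in the saturated block of $t$. It lies in $B$ by (A.3), and (A.4) then gives $p[t']\ge(v-h(t'-t))/\hat c$. By (A.5) and (A.6),
$$\frac{v^2}{2c^*\hat c}\le\frac\varepsilon\theta.$$
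Lemma 9(1) completes the proof. ∎

### A.5 Proof of Proposition 4

For $t\in B$, define
$$\lambda[t]=\max_{t':\,r[t']>0}\frac{r[t']}{h(t'-t)-W[t]},\qquad M[t]=\lambda[t]W[t].$$
Thus $\lambda[t]$ is the best rate at which a commuter desiring $t$ can earn karma by accepting extra delay.

Slots with $r[t']>0$ have no queue. Hence (A.3) shows that all denominators are positive and that $\lambda[t]\le1/\nu$. Using Lemma 8 and a slot that attains $H[t]$, we get
$$0<\frac{W[t]}{H[t]-W[t]}\le M[t]\le p[t]. \tag{A.7}$$

Suppose that a type with desired slot $z$ uses $t\in B$. Then $z\in B$ by Lemma 9(1). We claim that
$$M[t]\le\lambda[z]\bigl(W[z]-h(t-z)\bigr). \tag{A.8}$$

*Slow lane.* If the type uses the slow lane at $t$, (A.2) gives $h(t-z)+W[t]\le W[z]$. By subadditivity, every $t'$ with $r[t']>0$ satisfies
$$0<h(t'-z)-W[z]\le h(t'-t)-W[t].$$
Thus $\lambda[t]\le\lambda[z]$, and (A.8) follows.

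*Fast lane.* If the type uses the fast lane at $t$, then $h(t-z)+\mu_\tau p[t]\le W[z]$. Since $p[t]>0$, affordability forces the type also to use an option with negative net price, in some slot $t'$. There $r[t']>0$, and (A.2) gives
$$h(t'-z)-\mu_\tau r[t']\le W[z].$$
Hence $\mu_\tau\ge1/\lambda[z]$. It follows that $p[t]\le\lambda[z](W[z]-h(t-z))$, and (A.7) gives (A.8).

Now let $W_{\max}=\max_tW[t]$. Inequality (A.8) implies
$$M[t]\le M[z]\Big(1-\frac{h(t-z)}{W[z]}\Big)\le M[z]\exp\Big(-\frac{h(t-z)}{W_{\max}}\Big). \tag{A.9}$$

Start at any $t\in B$. Whenever the current slot is used by a type that desires a different slot, move to that desired slot. By (A.9), $M$ strictly increases at each move. The process therefore stops at some $z\in B$ used only by commuters who desire $z$. Lemma 9(2) with $A=\{z\}$ gives $M[z]\le p[z]\le e[z]/\theta$.

Multiplying (A.9) along the path and using subadditivity,
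$$\frac{W[t]}{H[t]-W[t]}\le\frac{e[z]}\theta\exp\Big(-\frac{h(t-z)}{W_{\max}}\Big).$$
Dropping the exponential gives the first bound in (4), and Lemma 9(3) gives the second. In particular $W_{\max}\le\omega$, which yields (5). The bounds on $W$ are trivial outside $B$. ∎

### A.6 Proof of Proposition 5

All quantities are long-term averages. Summing the participation constraints and using nonnegative revenue,
$$C\le\sum_t\rho[t]W[t]\le(1+e)S\sum_tW[t]=\frac{1+e}{1-\theta}\,Q.$$
Also $C\ge\mathrm{OPT}+Q$. These two inequalities give both claims. ∎

### A.7 Proof of Proposition 6

For each $z\in\mathcal T$, let $V[z]$ be the least travel cost plus payment available to a commuter desiring $z$. The free slow lane and subadditivity give
$$V[z]\le W[z],\qquad V[z]\le h(t-z)+V[t]\quad\text{for all }t. \tag{A.10}$$

Suppose that a commuter desiring $z$ chooses an option in slot $t$, and let $z'$ lie between $z$ and $t$, inclusive. This option would cost a commuter desiring $z'$ exactly $V[z]-h(z'-z)$. By (A.10), that is at most $V[z']$, so the option is optimal for $z'$ as well. There are two consequences.

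- The waiting cost plus payment of the option equals $V[t]$.
- Between adjacent slots, $V$ rises by $\beta\Delta$ if some trip is shifted earlier across their boundary. It falls by $\gamma\Delta$ if some trip is shifted later across it.

Let $n[t]$ be the total load. Let $O$ be the overloaded block, and $J$ the smallest block containing $O$ and all used slots. The net mass shifted later across the boundary following $t$ is
$$F[t]=\sum_{t'\le t}(\rho[t']-n[t']).$$
On boundaries inside $J$, this is negative before $O$ and positive after $O$. It increases strictly at each slot of $O$.

Let $t_0\in O$ be the first slot of $J$ with $F[t_0]\ge0$, and put $v=V[t_0]$. Then $V$ rises at rate $\beta$ up to $t_0$ and falls at rate $\gamma$ from $t_0+\Delta$ onward. On the remaining step it rises by at most $\beta\Delta$, by (A.10). Hence
$$V[t]\le v-h(t-t_0)+(\beta+\gamma)\Delta\qquad(t\in J).$$

The slots with $h(t-t_0)\le c$ have total capacity at most $c/c^*+S$. Integrating over $c$ gives
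$$\sum_tn[t]h(t-t_0)\ge(1-S)^2c^*/2\ge c^*/2-\beta\Delta.$$
Since revenue is nonnegative,
$$Q\le\sum_tn[t]V[t]\le v-c^*/2+3\gamma\Delta. \tag{A.11}$$
In particular $v>0$.

Put $X=\min\{v/c^*,1\}$. By (A.10), $W[t]\ge Xc^*-h(t-t_0)$ on $\mathcal T$. Every grid point where this expression is positive is within $N/s$ of $t_0$, and so belongs to $\mathcal T$. Thus (A.5) yields
$$Q\ge(1-\theta)X^2c^*/2. \tag{A.12}$$
If $X<1$, combining (A.11) and (A.12) gives $(1-X)^2\le\theta X^2+6\gamma\Delta/c^*$. Therefore
$$X\ge\frac{1-\sqrt{6\gamma\Delta/c^*}}{1+\sqrt\theta}.$$
This also holds if $X=1$. Substitute it into (A.12). ∎

### A.8 Proof of Theorem 7 and the accompanying claims

Let $O=I\cap\mathcal T$, and define
$$\Lambda(t)=\bigl(\min\{\beta(t-t_1),\gamma(t_2-t)\}\bigr)^+.$$
Since $h(t-z)\ge\Lambda(z)-\Lambda(t)$ and loads are at most $S$,
$$\mathrm{OPT}\ge\sum_t(\rho[t]-S)\Lambda(t)=eS\sum_{t\in O}f(t)\Lambda(t). \tag{A.13}$$

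Consider a market equilibrium. Every slot of $O$ has a queue, since otherwise Lemma 9(1) would overload it. At most $1/S-|O|=\varepsilon/S$ other slots are saturated. Hence
$$H[t]\le\Lambda(t)+\gamma(\varepsilon N/s+\Delta)=\Lambda(t)+o(1)\qquad(t\in O). \tag{A.14}$$

Because $\omega\to0$ and $f$ is uniformly continuous, the maximum in (5) is at most $e(f(t)+o(1))$, uniformly on $O$. Therefore
$$C\le\sum_t\rho[t]W[t]\le\frac{(1+e)eS}\theta\sum_{t\in O}\bigl(f(t)\Lambda(t)+o(1)\bigr).$$
The average of $f\Lambda$ over $O$ converges to a positive number. Comparison with (A.13) gives $C\le(1/\theta+o(1))\mathrm{OPT}$.

Part 2 follows from Proposition 5. It applies to market equilibria by Lemma 9(1), and together with (4) this proves part 1.

For part 3, market equilibria exist and have cost at most $e\hat c/\theta$, so $\mathrm{OPT}=O(e)$. Proposition 6 bounds the cost of every price scheme away from zero. ∎

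*Sharpness in Proposition 3.* We have $\varepsilon=eS\sum_Of$. By (A.13), $\mathrm{OPT}/\varepsilon$ is at least the $f$-weighted mean of $\Lambda$. Also $c^*\to\max\Lambda$. Concentrating $f$ near the maximizer of $\Lambda$ makes this mean arbitrarily close to $c^*$. The lower bound on $Q$ in Proposition 5 then approaches $(1-\theta)\varepsilon c^*/\theta$ in ratio.

*Uniform demand.* As $\Delta\to0$, let $\Lambda_0$ be the tent with slopes $\beta,-\gamma$ that equals $\Lambda+\varepsilon c^*$ on $I$. It has height $c^*$ and base $N/s$, and is the classical equilibrium cost without intervention [2, 3]. Using $\Lambda_0$ in the argument for (A.13) gives
$$\mathrm{OPT}\ge(1+\varepsilon)c^*/2-c^*/2=\varepsilon c^*/2.$$
Proposition 5 then gives the last row of Table 1. Finally, $\gamma N/s=(1+\gamma/\beta)c^*$, so (A.14) gives $H\le(1+\gamma/\beta)\Lambda_0$ on $I$ in the limit. The individual guarantee in Section 5.4 follows from (4).
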